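# Overadaptation Beyond Regularization: Weight Ensembling Turns Fine-Tuning into Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a fine-tuned model with its pre-trained weights often improves it on the fine-tuning task itself. Hao et al. (2025) call this overadaptation and argue that ensembling treats it better than regularization. Their squared-loss analysis, however, gives no downstream gain once the ridge penalty is tuned. We prove a separation for next-token cross-entropy.

When fine-tuning is run to high accuracy and the averaging weight is small, the ensemble converges to the pre-trained model restricted to the tokens allowed by a rule read from the data. With $n$ demonstrations and $d$ linear features, its expected total variation risk exceeds that of any rule obeyed by the demonstrator by at most $2d/(n+1)$. This holds for every pre-trained model, data distribution, vocabulary and response length, and it is minimax optimal up to a universal constant. In contrast, every convex penalty and early-stopped gradient descent have worst-case risk at least of order $\min\{1,\sqrt{d/n}\}$ on the same class of tasks, even with oracle tuning. On one family they need order $d/\varepsilon^2$ demonstrations, while the ensemble needs $O(\log d)$. In finite models, we also characterize the tasks on which ensembling improves a well-trained model by an unbounded factor.

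## 1 Introduction

Supervised fine-tuning (SFT) adapts a language model to a new task at the cost of some of what the model already knew. A popular repair is weight ensembling, which moves the fine-tuned weights part of the way back to the pre-trained ones (Wortsman et al., 2022; Lin et al., 2023). Hao et al. (2025) found that this also raises downstream scores, even for models trained with early stopping and a tuned penalty.

They explain the effect by a bias–variance trade-off in linear regression. Their downstream guarantee requires a ridge penalty below its optimal value. At the optimal value, their best averaging weight is one and the ensemble does nothing. This leaves a basic question:

*Can ensembling achieve something that no tuning of a regularizer can?*

We show that it can. Cross-entropy training stores two kinds of information at different scales. Which tokens are *excluded* is stored in logit differences that diverge. Preferences among the remaining tokens, including sampling noise and the demonstrator's habits, are stored in bounded differences. Shrinking the update keeps the first kind and removes the second. What remains is the pre-trained model, conditioned at each step on the rule that the data reveal.

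### 1.1 High-level theoretical insights

For the ensemble, we prove the following.

1. **(Ensembling is conditioning.)** The limiting ensemble is the pre-trained model masked by a maximum-margin rule. A nonlinear network of any size may be trained at the same time, provided its effect on the logits stays bounded.
2. **(An optimal rate for all distributions.)** The limit satisfies an oracle inequality with remainder $2d/(n+1)$. A version with an extra logarithm and explicit optimization terms holds for any optimizer.

For the comparison with regularization, we prove the following.

1. **(No convex penalty matches it.)** Convex penalties, early stopping, and mixtures of either with the pre-trained output distribution are polynomially slower. With a biased demonstrator they are inconsistent.
2. **(These are exactly the tasks with unbounded gain.)** In a finite well-specified model with at least two free directions, ensembling beats the well-trained model by an unbounded factor if and only if the target is a masked pre-trained model.

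### 1.2 Scope

The results are theoretical and concern rules that the demonstrations obey exactly. The full rate requires a very small optimization error. Section 5 quantifies this and states what survives at ordinary accuracy.

## 2 Related Works

**Model ensemble.** The closest work is Hao et al. (2025). Experiments also show that averaging with an earlier model restores diversity lost in SFT (Dang et al., 2025; arXiv:2612.41608), which agrees with our limit. Interpolating logits gives a normalized geometric mean of distributions (Liu et al., 2024; Wang et al., 2026), a fact we use. Berta et al. (2025) study the related benefit of rescaling a classifier after training. We know of no earlier separation in rate between weight ensembling and tuned regularization.

**Divergence of cross-entropy training.** The split into a bounded part and a divergent direction is classical for exponential families (Geyer, 2009). It was developed for logistic regression by Ji and Telgarsky (2019) and for next-token prediction by Thrampoulidis (2024). Our vector $\hat u$ is a version of their maximum-margin direction. Our contribution is what interpolation does to this structure, and how the result generalizes.

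**Learning from valid examples.** Learning a restricted distribution is studied by De et al. (2015) and Kontonis et al. (2019). Foster et al. (2024) analyze log-loss imitation, for which the total variation guarantee has order $n^{-1/2}$. Joshi et al. (2025) obtain order $1/n$ for producing some correct answer, using a specially designed learner. We recover the whole distribution using only SFT and averaging. Our counting argument follows leave-one-out bounds for support vectors (Vapnik, 1998) and multiclass compression (Daniely and Shalev-Shwartz, 2014). Barriers for all convex penalties are known in Gaussian regression, by different methods (Celentano and Montanari, 2022).

## 3 Motivated by a Barrier for the Squared Loss

Least squares leaves little room for ensembling. Suppose the rows of $X$ are independent, with independent symmetric coordinates and common diagonal covariance $\Sigma$. Subtracting the pre-trained predictions gives labels $Y=X\Delta+\xi$, with $\mathbb E[\xi\mid X]=0$. Ridge regression, ridgeless regression and early-stopped gradient flow all produce updates of the form
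$$\hat\Delta=X^\top\psi(XX^\top)Y,\qquad 0\le t\psi(t)\le1 .$$

**Proposition 3.1.** Let $R(\tau)=\mathbb E\|\tau\hat\Delta-\Delta\|_\Sigma^2$. For every $\Delta$ and every $\tau\in[0,1]$,
$$R(\tau)\ge\tfrac12\min\{R(0),R(1)\}.$$

Since $R(0)$ is the risk under infinite regularization, ensembling gains at most a factor of two over tuning.

Cross-entropy behaves differently. Suppose the pre-trained model is uniform on three tokens and the task forbids the third, so the target is $(\frac12,\frac12,0)$. If the observed frequencies are $(0.6,0.4,0)$, fine-tuning returns about $(0.6,0.4,\delta)$ with $\delta$ tiny. The ensemble with weight $\tau$ is proportional to $(0.6^\tau,0.4^\tau,\delta^\tau)$. It tends to the target when $\tau\to0$ and $\tau\log(1/\delta)\to\infty$. A ridge penalty strong enough to undo the imbalance would also bring back the third token.

## 4 Problem Setup and Notations

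**Notation.** Norms are Euclidean unless marked. We write $\operatorname{cone}(Z)$ for the nonnegative combinations of $Z$, and $\log_+=\max\{\log,0\}$. We write $X_n\asymp_P r_n$ if $X_n/r_n$ and $r_n/X_n$ are both bounded in probability.

A prompt $x$ has a response $y=(a_1,\dots,a_H)$ over a vocabulary of size $V\ge2$. The state at position $h$ is $s_h=(x,a_1,\dots,a_{h-1})$. A model $\pi$ assigns probability $\pi(y|x)=\prod_h\pi(a_h|s_h)$. The pre-trained model $\pi_0$ is arbitrary, with positive probabilities.

Let $\theta=(w,v)$ be the displacement from the pre-trained weights, with $w\in\mathbb R^d$. The fine-tuned model is
$$\pi_\theta(a|s)\propto\pi_0(a|s)\exp\big(\langle w,\phi(s,a)\rangle+g_v(s,a)\big),\qquad g_0=0 .$$
The features $\phi$ are arbitrary, and $g_v$ is the logit change produced by a nonlinear network. We abbreviate $\pi_{(w,0)}$ to $\pi_w$. The **weight ensemble** with coefficient $\tau\in[0,1]$ is $\pi_{\tau\theta}$.

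We observe $n$ independent demonstrations $(x_i,y_i)$ from a distribution $Q$ and train on
$$\hat L(\theta)=-\frac1n\sum_{i=1}^n\log\pi_\theta(y_i|x_i).$$
Call $\theta$ **$\delta$-trained** if $\hat L(w,v)\le\inf_{w'}\hat L(w',v)+\delta$. This asks for accuracy only in the convex block $w$.

For a target distribution $P$ on prompts and responses, the risk is
$$\mathcal L(\pi)=\mathbb E_{x\sim P}\operatorname{TV}\big(\pi(\cdot|x),P(\cdot|x)\big).$$
It bounds the difference in mean score under every judge with values in $[0,1]$.

A **rule** is a vector $u\in\mathbb R^d$. Its allowed tokens and its masked model are
$$A_u(s)=\operatorname*{argmax}_a\langle u,\phi(s,a)\rangle,\qquad 
\pi^u(a|s)=\frac{\pi_0(a|s)\,\mathbf 1\{a\in A_u(s)\}}{\pi_0(A_u(s)|s)} .$$
The rule is **admissible** if, $Q$-almost surely, $a_h\in A_u(s_h)$ for every $h$. The rule $u=0$ is always admissible, and its masked model is $\pi_0$.

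The sample determines one particular rule. Let $Z$ contain all vectors $\phi(s,a)-\phi(s,b)$, where $(s,a)$ occurs in the sample and $b$ is any token. Define
$$S=\operatorname{cone}(Z)\cap(-\operatorname{cone}(Z)),\qquad
\hat u=\operatorname{argmin}\big\{\|w\|:\ w\perp S,\ \langle w,z\rangle\ge1\ \ \forall z\in Z\setminus S\big\}. \tag{1}$$
Appendix A.2 shows that this program is always feasible.

**Discussion on the setting.** Taking $g\equiv0$ gives the linearized network that motivates Hao et al. (2025), now with the loss used in SFT. Rules describe formats, vocabulary restrictions and mandatory refusals. For example, if one feature flags a format violation, a negative weight on it allows exactly the compliant tokens.

The target $\pi^u$ is a precise form of the hypothesis that alignment selects among behaviors already present in the base model (Zhou et al., 2023). At each state it is also the compliant distribution closest to $\pi_0$ in KL divergence. Closeness in this sense has been linked to low forgetting (Shenfeld et al., 2025).

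## 5 Main Theorems and Interpretations

**Condition 1.** The demonstrations cover the target: $P\le\kappa Q$ as measures.

**Condition 2.** The trained $v$ satisfies $|g_{\tau v}(s,a)|\le\tau M$ for all $s$, $a$ and $\tau\in[0,1]$.

**Discussion on the conditions.** Condition 1 holds with $\kappa=1$ when we evaluate on the fine-tuning distribution. It also permits prompt shift and a demonstrator with its own preferences. Condition 2 holds if $g$ is uniformly Lipschitz in $v$ and $v$ stays bounded. It does not restrict the dimension of $v$, and it is vacuous for the linearized model.

**Theorem 5.1.** Assume Conditions 1 and 2, and let $u$ be any admissible rule.

1. *(Ensembling is conditioning.)* Fix the sample. Let $v_\lambda$ be arbitrary, with $M$ independent of $\lambda$, and let $w_\lambda$ minimize $\hat L(w,v_\lambda)+\lambda\|w\|^2$. Put $\theta_\lambda=(w_\lambda,v_\lambda)$ and $\tau_\lambda=(\log(1/\lambda))^{-2/3}$. At every state, seen or unseen,
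$$\lim_{\lambda\to0}\pi_{\tau_\lambda\theta_\lambda}(\cdot|s)=\pi^{\hat u}(\cdot|s).$$

2. *(Oracle inequality.)*
$$\mathbb E\,\mathcal L(\pi^{\hat u})\le\mathcal L(\pi^u)+\frac{2\kappa d}{n+1}.$$

3. *(Any optimizer, finite accuracy.)* Suppose $\pi_0(A_u(s)|s)\ge\alpha>0$ for all $s$. With probability at least $1-\eta$, simultaneously for all $\delta>0$, all $\delta$-trained $\theta$ satisfying Condition 2, and all $\tau\in(0,1]$,
$$\mathcal L(\pi_{\tau\theta})\le\mathcal L(\pi^u)+\kappa\left[\tau\big(2\hat L(\theta)+10MH\big)+\frac{2H\delta^\tau}{\alpha}+C\,\frac{d\log(2nHV)+\log(1/\eta)}n\right],$$
where $C$ is universal.

Item 2 involves no margin, norm, vocabulary size or response length. If the target is a masked pre-trained model, its first term vanishes.

The same item controls forgetting. Taking $u=0$ shows that, on any covered target, the expected risk of the ensemble exceeds that of the pre-trained model by at most $2\kappa d/(n+1)$. At every state, the limit preserves the pre-trained odds among the tokens it allows. It equals $\pi_0$ wherever $\phi(s,\cdot)$ is constant. We claim no risk bound for other uncovered prompts.

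For the comparison with regularization we use the **cube model**. Here $d$ is even, there is one prompt, and $H=d$. The tokens are $\pm1$, $\pi_0$ is uniform, $g\equiv0$, and $\phi(s,a)=ae_h$ at position $h$. Let $\mathcal U$ contain the vectors in $\{-1,0,1\}^d$ with exactly $d/2$ zeros. For $u\in\mathcal U$, the model $\pi^u$ fixes half of the tokens and leaves the others uniform.

Let $\Omega:\mathbb R^d\to\mathbb R\cup\{\infty\}$ have convex sublevel sets. It may depend on $d$ and $n$, but not on the sampled responses. Call $w$ **regularized** if one of the following holds:

- $w$ minimizes $\hat L$ on $\{w':\Omega(w')\le\Omega(w)\}$. This includes all minimizers of $\hat L+\lambda\Omega$ with $\lambda>0$.
- $w$ is an iterate of gradient descent from $0$ on $\hat L+\frac\lambda2\|w\|^2$, for some $\lambda\ge0$ and some step sizes in $[0,1/(1+\lambda)]$.

Let $\mathcal L_{\rm reg}$ be the infimum of $\mathcal L(\rho\pi_w+(1-\rho)\pi_0)$ over regularized $w$ and $\rho\in[0,1]$, where the mixture is over whole responses. All tuning is thus done by an oracle that sees both the sample and the target.

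**Theorem 5.2.** There is a universal $c>0$ for which the following hold. Items 2–4 concern the cube model.

1. *(Minimax optimality.)* For $2\le d\le n+1$, there are a model and a prompt distribution on which every learner has expected risk at least $\frac{d-1}{2e(n+1)}$, for some $P=Q$ with responses drawn from a masked model $\pi^u$.

2. *(Regularization is slower.)* For every $\Omega$ and $n$, there is $u\in\mathcal U$ such that, for $P=Q=\pi^u$, with probability at least $1-8/d$,
$$\mathcal L_{\rm reg}\ge c\min\{1,\sqrt{d/n}\}.$$

3. *(Regularization can be inconsistent.)* For every $\Omega$, there are $u\in\mathcal U$ and $Q$, with $u$ admissible and $P=\pi^u\le2Q$, such that for every $n$, with probability at least $1-e^{-n/32}$,
$$\mathcal L_{\rm reg}\ge c/\log(ed).$$

4. *(The ensemble on the same family.)* For every $u\in\mathcal U$ and $P=Q=\pi^u$, with probability at least $1-d2^{-n}$, every $\delta$-trained $w$ with $\delta\le1$ satisfies, for all $\tau\in(0,1]$,
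$$\max\{\mathcal L(\pi_{\tau w}),\operatorname{KL}(P\|\pi_{\tau w})\}\le d(\tau n+\delta^\tau).$$

By item 4, $\lceil\log_2(d/\eta)\rceil$ demonstrations give the ensemble arbitrarily small error with probability $1-\eta$. By item 2, regularization needs order $d/\varepsilon^2$ demonstrations for a small error $\varepsilon$.

The lower bounds cover both penalties used by Hao et al. (2025). They also cover $\ell_1$ and Fisher-weighted penalties, cross-entropy distillation from $\pi_0$, replay of a fixed dataset, and freezing of coordinates. The hard task must depend on $\Omega$, since otherwise $\Omega$ could encode the answer.

The last theorem shows that the phenomenon is not special to the cube. Fix any model with finitely many prompts and $g\equiv0$. Let $P=Q$ have next-token law
$$P(a|s)\propto\pi^u(a|s)\,e^{\langle\omega,\phi(s,a)\rangle}.$$
Such a task combines a rule with an arbitrary change of preferences within the model. Call a state *reachable* if it has positive probability under $P$. Let $S_*$ be the span of the vectors $\phi(s,a)-\phi(s,b)$ with $s$ reachable and $a,b\in A_u(s)$. We may take $\omega\in S_*$ without changing $P$.

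**Theorem 5.3.** Suppose $\dim S_*\ge2$. Let $w_n$ be $\delta_n$-trained, with $\log(1/\delta_n)/\log n\to\infty$.

1. *(Fine-tuning.)* $\mathcal L(\pi_{w_n})\asymp_P n^{-1/2}$.
2. *(Dichotomy.)* If $\omega=0$, then $\inf_\tau\mathcal L(\pi_{\tau w_n})=o_P(n^{-1/2})$. Otherwise, $\inf_\tau\mathcal L(\pi_{\tau w_n})\asymp_Pn^{-1/2}$.
3. *(Norm penalties.)* Suppose $\omega=0$ and $u$ forbids a token at some reachable state. Fix a norm $\|\cdot\|_\circ$, a center $w_\circ$ and $p\ge1$. Let $r_n$ be the infimum of the risks of the minimizers of $\hat L+\lambda\|w-w_\circ\|_\circ^p$ over all $\lambda>0$. Then $n^{-1/2}/r_n$ is bounded in probability.

**The cost in optimization.** In Theorem 5.1(3), take
$$\tau^{-1}=n(1+\hat L(\theta)+MH),\qquad \log(1/\delta)\ge\tau^{-1}\log(nH/\alpha).$$
This gives the rate $d/n$ up to a logarithm. Fixed-step gradient descent may need exponentially long to reach such accuracy. Newton's method on the cube needs only polynomially many steps (Appendix A.5).

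Ordinary accuracy already gives a separation. In a fixed model, $\delta=1/n$ and $\tau=\log\log n/\log n$ make the remainder tend to zero. The ensemble is then consistent in the setting of Theorem 5.2(3), where regularization is not.

**Comparing with previous viewpoints.** In the bias–variance account, ensembling corrects insufficient regularization. Here it selects which part of the update to keep. A convex penalty cannot make this selection. Enforcing a rule requires moving far in a direction where the gradient is tiny, and a convex penalty that permits this for every rule cannot resist the larger gradients caused by noise.

## 6 Proof Sketches

### 6.1 The ensemble

Write $G=\log(1/\lambda)$. We show that $w_\lambda=G\hat u+O(\sqrt{G\log G})$. Multiplying by $G^{-2/3}$ keeps the first term divergent and removes everything else, including $g$.

At most $2d$ demonstrations determine $(S,\hat u)$. Every other demonstration is at least as likely under $\pi^{\hat u}$ as under any admissible $\pi^u$, even when it is left out of training. Exchangeability then gives the oracle inequality. At finite accuracy, Hölder's inequality and a covering argument replace this count.

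### 6.2 Regularization

Choose the task whose accurate solutions are the most expensive under $\Omega$. The sublevel set of any such solution contains an accurate solution of every other task. One of those tasks has its rule aligned with the current training residual. First-order optimality then forces the residual to be small, so the regularized model must have fitted the noise.

## 7 Conclusion and Discussion

Under cross-entropy, weight ensembling can learn the rule in a set of demonstrations while keeping the pre-trained preferences among valid responses. It does so at the minimax rate, which no convex penalty attains.

The mechanism has limits. A single violating demonstration can prevent a rule from being learned, and the distribution-free bound is informative only when $d$ is small relative to $n$. We have not shown how much of the gain observed at moderate $\tau$ in large models comes from this mechanism. Extending the result to networks whose hidden weights also diverge remains open.

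## A Proofs

### A.1 Proof of Proposition 3.1

The matrix $X^\top\psi(XX^\top)X$ lies between $0$ and $I$. Flipping the sign of column $j$ of $X$ preserves the law of $X$ and leaves $XX^\top$ unchanged. It negates the off-diagonal entries in row $j$ of this matrix. The expectation $D$ of the matrix is therefore diagonal, with entries in $[0,1]$.

Expanding $\tau\hat\Delta-\Delta=\tau(\hat\Delta-\Delta)-(1-\tau)\Delta$ gives
$$R(\tau)=\tau^2R(1)+(1-\tau)^2R(0)+2\tau(1-\tau)\Delta^\top\Sigma(I-D)\Delta .$$
The last term is nonnegative, and $\tau^2+(1-\tau)^2\ge\frac12$. ∎

### A.2 The limit: Theorem 5.1(1)

**Geometry.** The set $S$ is a subspace, and we record three facts about it.

First, $S=\operatorname{cone}(Z\cap S)$. Indeed, for $p\in S$ write $p=\sum c_zz$ and $-p=\sum c'_zz$ with nonnegative coefficients. Adding these shows that $-z\in\operatorname{cone}(Z)$ whenever $c_z>0$.

Second, any vector with nonnegative inner products with all of $Z$ is orthogonal to $S$. In particular, an admissible $u$ satisfies $u\perp S$ almost surely.

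Third, (1) is feasible. For $z\in Z\setminus S$, we have $-z\notin\operatorname{cone}(Z)$. Farkas' lemma gives $w_z$ that is nonnegative on $Z$ and has $\langle w_z,z\rangle>0$. A multiple of $\sum_zw_z$ is feasible.

**The component in $S$.** In the rest of this subsection, constants may depend on the sample, the model and $M$, but not on $\lambda$. At a training pair $(s,a)$, put $z_b=\phi(s,a)-\phi(s,b)$. The loss there is
$$\log\sum_b\exp(c_b-\langle w,z_b\rangle),\qquad |c_b|\le C,\quad c_a=0.$$
Each such loss is nonnegative, and $\hat L(w_\lambda,v_\lambda)\le\hat L(0,v_\lambda)\le C$. Hence $\langle w_\lambda,z\rangle\ge-C$ for all $z\in Z$.

Write $w_\lambda=w^S+w^\perp$, with $w^S\in S$ and $w^\perp\perp S$. Since $Z\cap S$ positively spans $S$, it follows that $\|w^S\|\le C$.

**The orthogonal component.** Hold $w^S$ and $v_\lambda$ fixed. At each training position, the sum of the terms with $z_b\in S$ lies in $[1,C]$. Factoring it out shows that, for $q\perp S$,
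$$\hat L(w^S+q,v_\lambda)=\text{const}+E(q),\qquad 
E(q)=\frac1n\sum_{\text{positions}}\log\Big(1+\sum_{b:\,z_b\notin S}\beta_be^{-\langle q,z_b\rangle}\Big),$$
with $\beta_b\in[1/C,C]$. Let $G=\log(1/\lambda)$. Comparing $w^\perp$ with $G\hat u$ gives
$$E(w^\perp)+\lambda\|w^\perp\|^2\le C\lambda+\lambda G^2\|\hat u\|^2 .$$
Thus $\|w^\perp\|^2\le G^2\|\hat u\|^2+C$. For small $\lambda$ we also get $E(w^\perp)\le C\lambda G^2$, and so
$$\langle w^\perp,z\rangle\ge G':=G-2\log G-C\qquad(z\in Z\setminus S).$$
Therefore $w^\perp/G'$ is feasible in (1). Since $\hat u$ is the minimum-norm point of a convex set, $\langle w^\perp,\hat u\rangle\ge G'\|\hat u\|^2$. Combining these bounds,
$$\|w^\perp-G\hat u\|^2\le C+2G(G-G')\|\hat u\|^2=O(G\log G).$$

It follows that $\tau_\lambda w_\lambda=G^{1/3}\hat u+o(1)$. Also $|g_{\tau_\lambda v_\lambda}|\le\tau_\lambda M\to0$. At any fixed state, the softmax therefore converges to $\pi^{\hat u}$. ∎

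### A.3 The oracle inequality: Theorem 5.1(2)

Suppose $f$ takes values in $[0,1]$ and $\pi(y|x)\ge(1-f(x,y))\pi^u(y|x)$ holds $Q$-almost surely. The pointwise inequality $(P-(1-f)\pi^u)_+\le(P-\pi^u)_++fP$ and Condition 1 give
$$\mathcal L(\pi)\le\mathcal L(\pi^u)+\kappa\,\mathbb E_Qf. \tag{2}$$

Say that a sample *settles* a demonstration if each difference vector $z$ of that demonstration satisfies $z\in S$ or $\langle\hat u,z\rangle\ge1$. Consider a settled demonstration that obeys $u$. At each of its pairs $(s,a)$,
$$a\in A_{\hat u}(s)=\{b:\phi(s,a)-\phi(s,b)\in S\}\subseteq A_u(s),$$
where the inclusion uses $u\perp S$ and $a\in A_u(s)$. Thus $\pi^{\hat u}(y|x)\ge\pi^u(y|x)$. By (2), it suffices to show that a fresh demonstration is unsettled with probability at most $2d/(n+1)$.

Draw $n+1$ demonstrations and form $Z$, $S$ and $\hat u$ from all of them. Let $m=\dim S$. By Lemma B.1, some $Z_1\subseteq Z\cap S$ of size at most $2m$ positively spans $S$.

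The optimality conditions of (1) express $\hat u$ as a nonnegative combination of the projections onto $S^\perp$ of vectors $z\in Z\setminus S$ with $\langle\hat u,z\rangle=1$. By Lemma B.1, a set $Z_2$ of at most $d-m$ such vectors suffices. Mark at most $d+m\le2d$ demonstrations that together supply $Z_1\cup Z_2$.

Now remove any unmarked demonstration. The subspace $S$ is unchanged, because $Z_1$ remains and the cone can only shrink. The vector $\hat u$ is still feasible, and $Z_2$ still certifies its optimality. Hence the removed demonstration is settled by the other $n$. Exchangeability completes the proof. ∎

### A.4 Finite accuracy: Theorem 5.1(3)

For demonstrations obeying $u$, define
$$f_w(x,y)=\min\Big\{1,\sum_h\log_+\frac{\pi^u(a_h|s_h)}{\pi_w(a_h|s_h)}\Big\}.$$
Then $\pi_w(y|x)\ge(1-f_w)\pi^u(y|x)$. Condition 2 gives $\pi_{\tau\theta}(y|x)\ge e^{-2\tau MH}\pi_{\tau w}(y|x)$. By (2),
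$$\mathcal L(\pi_{\tau\theta})\le\mathcal L(\pi^u)+\kappa\big(2\tau MH+\mathbb E_Qf_{\tau w}\big). \tag{3}$$

**The empirical mean.** Let $\iota_\theta(s)=1-\pi_\theta(A_u(s)|s)$. As $t\to\infty$,
$$\hat L(w+tu,v)\to\hat L(\theta)+\frac1n\sum_{i,h}\log(1-\iota_\theta(s_{ih})).$$
A $\delta$-trained $\theta$ therefore satisfies
$$\frac1n\sum_{i,h}\iota_\theta(s_{ih})\le\delta. \tag{4}$$

Fix a state and let $m=\pi_0(A_u(s)|s)$. We have $\pi_{\tau w}=\pi_0^{1-\tau}\pi_w^\tau/\Lambda$ for a normalizer $\Lambda$. Hölder's inequality, applied separately to allowed and forbidden tokens, gives $\Lambda\le m^{1-\tau}+\iota_w^\tau$. For an allowed token $a$,
$$\frac{\pi^u(a|s)}{\pi_{\tau w}(a|s)}=\Big(\frac{\pi^u(a|s)}{\pi_w(a|s)}\Big)^{\tau}\frac{\Lambda}{m^{1-\tau}}\le\pi_w(a|s)^{-\tau}\Big(1+\frac{\iota_w^\tau}\alpha\Big).$$
Condition 2 gives $\pi_w(a|s)\ge e^{-2M}\pi_\theta(a|s)$ and $\iota_w\le e^{2M}\iota_\theta$. Hence
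$$\log_+\frac{\pi^u(a|s)}{\pi_{\tau w}(a|s)}\le-\tau\log\pi_\theta(a|s)+4\tau M+\iota_\theta(s)^\tau/\alpha .$$
Sum over the sample, and use (4) and the concavity of $t^\tau$. Writing $\hat{\mathbb E}$ for the sample mean,
$$\hat{\mathbb E}f_{\tau w}\le\tau\hat L(\theta)+4\tau MH+H\delta^\tau/\alpha. \tag{5}$$

**Covering.** Fix any $2n$ demonstrations obeying $u$. At each position, $\pi^u(a|s)/\pi_w(a|s)=\sum_be^{t_b(w)}$, where
$$t_b(w)=\log\frac{\pi_0(b|s)}{\pi_0(A_u(s)|s)}+\langle w,\phi(s,b)-\phi(s,a)\rangle$$
is affine in $w$. Put $\zeta=1/(2nH)$ and $T=\lceil\log(V/\zeta)\rceil$. Classify $w$ by the truth values of $t_b(w)\ge r$, over all positions, tokens and $r\in\zeta\mathbb Z\cap[-T,1]$. There are at most $(2nHV)^C$ such half-spaces. Any $J$ half-spaces in $\mathbb R^d$ produce at most $(J+1)^d$ patterns, so there are at most $N=(2nHV)^{Cd}$ classes, after enlarging $C$.

Let $w,w'$ lie in the same class, and consider one demonstration. If some $t_b\ge1$ on it, then $f_w=f_{w'}=1$. Otherwise, each pair $t_b(w),t_b(w')$ differs by at most $\zeta$ or lies entirely below $-T$. At each position this gives
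$$\max\Big\{1,\sum_be^{t_b(w)}\Big\}\le(e^\zeta+\zeta)\max\Big\{1,\sum_be^{t_b(w')}\Big\},$$
and the same with $w$ and $w'$ exchanged. Since $e^\zeta+\zeta\le e^{2\zeta}$, we obtain $|f_w-f_{w'}|\le2H\zeta=1/n$.

By Lemma B.2, with probability at least $1-\eta$, every $w\in\mathbb R^d$ satisfies
$$\mathbb E_Qf_w\le2\hat{\mathbb E}f_w+3\log(eN/\eta)/n.$$
Apply this to $\tau w$ and combine it with (3) and (5). ∎

### A.5 Proof of Theorem 5.2

**Item 1.** Take $H=1$, tokens $\pm1$, uniform $\pi_0$, prompts $1,\dots,d$, and $\phi(j,a)=ae_j$. Give each prompt $j<d$ probability $1/(n+1)$, and give the remaining mass to prompt $d$. Draw $u$ uniformly from $\{\pm1\}^d$, so that the response to prompt $j$ is $u_j$.

Each prompt $j<d$ is unseen with probability $(1-\frac1{n+1})^n\ge1/e$. In that case any learner has mean error $\frac12$ on it. Summing over $j<d$ proves the claim.

**Preliminaries for the cube.** Let $\bar y_j$ be the sample mean of token $j$, and put $\mu_j=\tanh w_j$. Under $\pi_w$ the tokens are independent with means $\mu_j$, and
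$$\hat L(w)=\sum_j\big(\log(2\cosh w_j)-\bar y_jw_j\big),\qquad-\nabla\hat L(w)=\bar y-\mu .$$

Fix $0<\varepsilon\le1/100$. For $u\in\mathcal U$, let $F=\{j:u_j=0\}$ and $W_u=\{w:\operatorname{TV}(\pi_w,\pi^u)\le\varepsilon\}$. Put $\gamma=\frac12\log\frac{1-\varepsilon}\varepsilon$, so that $\gamma\ge\max\{2,\frac13\log(1/\varepsilon)\}$.

Let $w\in W_u$. For $j\notin F$, let $\iota_j=(1-u_j\mu_j)/2$ be the probability of the forbidden token. Then $1-\prod_{j\notin F}(1-\iota_j)\le\varepsilon$, and consequently
$$\sum_{j\notin F}\iota_j\le2\varepsilon,\qquad\gamma\le u_jw_j\le\tfrac12\log(1/\iota_j)\quad(j\notin F). \tag{6}$$
Taking marginals and using Lemma B.3 gives
$$\|\mu_F\|\le7\varepsilon,\qquad|\mu_j|\le2\varepsilon,\quad|w_j|\le1\quad(j\in F). \tag{7}$$

**Lemma A.1.** There is $u\in\mathcal U$, depending only on $\Omega$ and $\varepsilon$, with the following property. For every sample obeying $u$, if some regularized $w$ lies in $W_u$, then
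$$\|\bar y_F\|_1\le55\varepsilon\sqrt d,\qquad\|\bar y_F\|_\infty\le26\varepsilon\log(ed). \tag{8}$$

*Proof.* For each $u\in\mathcal U$, consider the set
$$\{t\in\mathbb R\cup\{\infty\}:\Omega(w)\le t\text{ for some }w\in W_u\}.$$
These finitely many sets are upward closed, so they are nested. Choose $u$ with the smallest one. Then, for every $w\in W_u$ and every $u'\in\mathcal U$, some $w'\in W_{u'}$ has $\Omega(w')\le\Omega(w)$.

*Penalties.* Suppose $w\in W_u$ minimizes $\hat L$ on its sublevel set, and put $r=\bar y-\mu$. Let $u'$ equal $\operatorname{sign}(r_j)$ on $F$, with $\operatorname{sign}(0)=1$, and zero elsewhere. Then $u'\in\mathcal U$. Take $w'$ as above. Convexity of the sublevel set gives $\langle r,w'-w\rangle\le0$.

Apply (6) and (7) to both $w$ and $w'$. For $j\in F$,
$$r_j(w'_j-w_j)\ge|r_j|(\gamma-1)\ge\tfrac16|r_j|\log(1/\varepsilon).$$
For $j\notin F$, we have $|r_j|=2\iota_j$ and $|w'_j-w_j|\le2|w_j|\le\log(1/\iota_j)$. Therefore
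$$\tfrac16\|r_F\|_1\log(1/\varepsilon)\le2\sum_{j\notin F}\iota_j\log(1/\iota_j)\le4\varepsilon\log(d/\varepsilon),$$
where the last step uses concavity and (6). Thus $\|r_F\|_1\le24\varepsilon\log(ed)$. Now (8) follows from $\bar y=r+\mu$, (7), and $\log(ed)\le2\sqrt d$.

*Gradient descent.* A coordinate with sample mean $y$ evolves from $0$ under the maps
$$T_t^y(b)=b+\beta_t(y-\tanh b-\lambda b),\qquad 0\le\beta_t\le1/(1+\lambda).$$
These maps are nondecreasing in $b$, and the iterates are odd functions of $y$. Let $b_t$ be the iterate for $y=1$, and put $D_t=1-\tanh b_t-\lambda b_t$. By induction, $D_{t+1}\ge(1-\beta_t(1+\lambda))D_t\ge0$.

For $y\in[0,1]$, let $\psi(b)=\operatorname{artanh}(y\tanh b)$. Then $\psi(0)=0$ and $0\le\psi'\le y$, so
$$\psi(b_{t+1})\le\psi(b_t)+y\beta_tD_t\le T_t^y(\psi(b_t)).$$
By monotonicity, the iterate for $y$ is at least $\psi(b_t)$. Hence $|\mu_j|\ge|\bar y_j|\tanh b_t$ for every $j$. If the iterate lies in $W_u$, then (6) gives $b_t\ge2$. So $|\bar y_j|\le2|\mu_j|$, and (7) implies (8). ∎

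**Items 2 and 3.** Suppose a mixture $\rho\pi_w+(1-\rho)\pi_0$ has risk at most $\varepsilon/3$ for $P=\pi^u$. The model $\pi_0$ violates $u$ with probability at least $\frac12$, so $1-\rho\le2\varepsilon/3$. The triangle inequality gives $w\in W_u$. For the $u$ of Lemma A.1, we conclude that $\mathcal L_{\rm reg}\ge\varepsilon/3$ whenever (8) fails.

For item 2, the $\bar y_j$ with $j\in F$ are independent averages of random signs. Khintchine's inequality (Szarek, 1976) gives $\mathbb E|\bar y_j|\ge(2n)^{-1/2}$, and hence $\operatorname{Var}|\bar y_j|\le1/(2n)$. By Chebyshev's inequality,
$$\|\bar y_F\|_1\ge\frac d{4\sqrt{2n}}$$
with probability at least $1-8/d$. This violates (8) for $\varepsilon=\frac1{400}\min\{1,\sqrt{d/n}\}$.

For item 3, take $\varepsilon=1/(200\log(ed))$. Let $Q$ equal $\pi^u$, except that one token $j\in F$ has mean $\frac12$. Then $\pi^u\le2Q$. By Hoeffding's inequality, $\bar y_j\ge\frac14$ with probability at least $1-e^{-n/32}$. This violates (8).

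**Item 4.** With probability at least $1-d2^{-n}$, both signs occur at every position $j\in F$, so $|\bar y_j|\le1-2/n$. Each coordinate of a $\delta$-trained $w$ minimizes its own loss to within $\delta$.

For $j\in F$, that loss is at least $2|w_j|/n$ and at most $\log2+\delta\le2$. Hence $|w_j|\le n$. For $j\notin F$, we have $\log(1+e^{-2u_jw_j})\le\delta$, and hence $e^{-2u_jw_j}\le2\delta$.

Under $\pi_{\tau w}$, both the total variation and the KL error at position $j$ are at most $\tau n$ for $j\in F$, and at most $(2\delta)^\tau$ otherwise. Summing over positions proves the claim. ∎

**Newton's method.** On the same event, start Newton's method at $0$. For $j\notin F$, each step increases $u_jw_j$ by $1/(1+\tanh|w_j|)\ge\frac12$. For $j\in F$, concavity of $\tanh$ on $[0,\infty)$ keeps $|w_j|\le\operatorname{artanh}|\bar y_j|\le\frac12\log n$. After $t$ steps, the ensemble therefore has risk at most $d(\tau\log n+e^{-\tau t})$.

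### A.6 Proof of Theorem 5.3

Here constants depend on the model and the task. Let $\bar w$ be the projection of $w$ onto $S_*$. Let $\iota(w)$ be the largest probability that $\pi_w$ gives to the forbidden tokens at a reachable state. Then
$$c\min\{1,\|\bar w-\omega\|+\iota(w)\}\le\mathcal L(\pi_w)\le C\big(\|\bar w-\omega\|+\iota(w)\big). \tag{9}$$
For the upper bound, couple the two models token by token and use the Lipschitz continuity of the softmax on the allowed tokens.

For the lower bound, suppose the risk $\varepsilon$ is small. There are finitely many reachable states, each of positive probability. So all next-token probabilities at these states are within $C\varepsilon$ of their targets, and so are the log-odds between allowed tokens. The errors in these log-odds are the inner products of $\bar w-\omega$ with a spanning set of $S_*$. This proves (9).

**Item 1.** Put $\hat L^u(w)=\lim_{t\to\infty}\hat L(w+tu)$. This is the log-loss of the model restricted to $A_u$, and it depends only on $\bar w$. It is at most $\hat L$ and has the same infimum. Thus $\bar w_n$ minimizes it to within $\delta_n=o(1/n)$.

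The restricted model is well specified. Its Fisher information $I=\sum_h\mathbb E\operatorname{Cov}(\phi(s_h,a_h)\mid s_h)$ is positive definite on $S_*$. Lemma B.4 gives
$$\sqrt n(\bar w_n-\omega)\Rightarrow N(0,I^{-1})\quad\text{on }S_*. \tag{10}$$
With probability tending to one, every reachable state occurs at least $cn$ times. Then (4) gives $\iota(w_n)\le C\delta_n$. Item 1 follows from (9) and (10).

**Item 2.** With probability tending to one, the odds of each forbidden token against an allowed token, at each reachable state, are at most $C\delta_n$ under $\pi_{w_n}$. They are then at most $C\delta_n^\tau$ under $\pi_{\tau w_n}$.

If $\omega=0$, take $\tau=\log n/\log(1/\delta_n)\to0$. By (9) and (10), the risk is at most $C(\tau\|\bar w_n\|+1/n)=o_P(n^{-1/2})$.

If $\omega\ne0$, let $\Pi$ be the projection onto the orthogonal complement of $\omega$ in $S_*$. Then
$$\inf_{\tau\in\mathbb R}\|\tau\bar w_n-\omega\|=\frac{\|\omega\|\,\|\Pi\bar w_n\|}{\|\bar w_n\|}.$$
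Since $\dim S_*\ge2$, (10) shows that $\sqrt n$ times this quantity converges in law to an almost surely positive variable. The lower bound follows from (9), and $\tau=1$ gives the upper bound.

**Item 3.** Constants may now also depend on the norm and its center. Let $w$ be a penalized minimizer whose risk $\varepsilon$ is below a small constant. With $z_b=\phi(s,a)-\phi(s,b)$ at each training pair $(s,a)$,
$$-\nabla\hat L(w)=\frac1n\sum_{\text{positions}}\sum_b\pi_w(b|s)z_b .$$
For allowed $b$, (9) gives $|\langle w,z_b\rangle|\le C\varepsilon$. For forbidden $b$, we have $\pi_w(b|s)\le C\varepsilon$ and $\langle w,z_b\rangle=-\log\pi_w(b|s)+O(1)$. These estimates hold at every reachable state, and at least one such state has a forbidden token. Therefore
$$\langle-\nabla\hat L(w),w\rangle\le C\varepsilon\log(1/\varepsilon),\qquad\|w\|_\circ\ge c\log(1/\varepsilon).$$

The point $w$ minimizes $\hat L$ on the $\|\cdot\|_\circ$-ball about $w_\circ$ that passes through $w$. For small $\varepsilon$, this ball contains the ball about $0$ of radius $\|w\|_\circ/2$. First-order optimality and the equivalence of norms give
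$$c\|\nabla\hat L(w)\|\,\|w\|_\circ\le\langle-\nabla\hat L(w),w\rangle ,$$
so $\|\nabla\hat L(w)\|\le C\varepsilon$.

Finally, the next-token probabilities are within $C\varepsilon$ of those of $\pi^u$, so $\|\nabla\hat L(w)-\nabla\hat L^u(0)\|\le C\varepsilon$. All these constants are independent of $\lambda$. Hence
$$r_n\ge c\min\{1,\|\nabla\hat L^u(0)\|\}.$$
The central limit theorem gives $\sqrt n\,\nabla\hat L^u(0)\Rightarrow N(0,I)$, which completes the proof. ∎

## B Auxiliary Lemmas

**Lemma B.1** (Steinitz and Carathéodory; see Davis, 1954). A finite set that positively spans an $m$-dimensional space has a positively spanning subset of size at most $2m$. In an $m$-dimensional space, every nonnegative combination of a set of vectors is a nonnegative combination of at most $m$ of them.

**Lemma B.2.** Let $\mathcal F$ be a class of $[0,1]$-valued functions. Suppose that, on any $2n$ points, it has a subfamily of size at most $N$ that is a $1/n$-cover in the supremum norm. For an i.i.d. sample of size $n$, with probability at least $1-\eta$,
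$$\mathbb Ef\le2\hat{\mathbb E}f+\frac{3\log(eN/\eta)}n\qquad\text{for all }f\in\mathcal F.$$

*Proof.* This is the standard symmetrization argument. For $p,q\in[0,1]$,
$$\tfrac12\big(e^{(q-2p)/3}+e^{(p-2q)/3}\big)=e^{-(p+q)/6}\cosh\tfrac{p-q}2\le e^{-(p+q)/6+(p-q)^2/8}\le1.$$
Let $(\xi_i)$ be the sample and $(\xi'_i)$ an independent copy. Condition on the unordered pairs $\{\xi_i,\xi_i'\}$, pass to the cover, and average over independent swaps within pairs. This gives
$$\mathbb E\exp\Big(\tfrac13\sup_f\sum_i\big(f(\xi'_i)-2f(\xi_i)\big)\Big)\le eN.$$
Apply Jensen's inequality in $(\xi'_i)$, and then Markov's inequality. ∎

**Lemma B.3.** If a product distribution on $\{\pm1\}^k$ with mean $\mu$ is within $\varepsilon\le1/100$ of uniform in total variation, then $\|\mu\|\le7\varepsilon$.

*Proof.* Assume $\mu\ne0$. For $\sigma\in[0,1]$, let $f(a)=\prod_j(1+\mathrm i\sigma\mu_ja_j/\|\mu\|)$. Then $|f|\le\sqrt e$, and its mean under the uniform distribution is $1$. Its mean under the given distribution has modulus at least $1$ and argument
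$$\Phi(\sigma)=\sum_j\arctan(\sigma\mu_j^2/\|\mu\|).$$
Since $\arctan t\ge\pi t/4$ on $[0,1]$, we have $\Phi(1)\ge\pi\|\mu\|/4$. Choose $\sigma$ with $\Phi(\sigma)=\min\{\Phi(1),\pi/2\}$. Comparing imaginary parts gives $\min\{1,\|\mu\|/2\}\le2\sqrt e\,\varepsilon$, and the claim follows. ∎

**Lemma B.4** (a special case of van der Vaart, 1998, Theorem 5.23, with consistency supplied by convexity). Consider a well-specified model on a finite sample space whose negative log-likelihood is smooth and convex in a Euclidean parameter. Suppose its Fisher information $I$ at the true parameter $\omega$ is positive definite. If $\hat\omega_n$ minimizes the average negative log-likelihood to within $o(1/n)$, then $\sqrt n(\hat\omega_n-\omega)\Rightarrow N(0,I^{-1})$.
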